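# MMSE Bounds for Log-Concave Joint Input-Output Distributions: Saturation of the Kullback–Leibler Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fauß, Dytso and Poor bounded the minimum mean squared error (MMSE) of estimating $X\in\mathbb R^K$ from $Y\in\mathbb R^M$ over a Kullback–Leibler ball of radius $\varepsilon$ around a Gaussian joint distribution. Their lower bound decays exponentially in $\varepsilon/K$. This paper studies how far it can be improved when the joint distribution is log-concave and has the same mean and covariance as the reference. Under these assumptions, the conditional part of the divergence is at most $\frac K2\log(1+M/K)+O(K)$, and the $k$th largest gain of the optimal estimator over the linear one is $O(1+M/k)$. Both estimates are optimal up to universal constants, for all $K$ and $M$. If the error covariance of the linear estimator has a flat spectrum, the smallest ratio of the MMSE to the linear MMSE is of order $\max\{e^{-2\varepsilon/K},K/(K+M)\}$. A further consequence is that every codimension-$K$ projection of an isotropic convex body of unit volume in $\mathbb R^n$ has volume at most $(Cn/K)^{K/2}$.

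## I. Introduction and Problem Formulation

The linear MMSE can be computed from second moments, whereas the MMSE usually cannot be computed at all. One way to control the gap is to measure how far the model is from being Gaussian. Fauß, Dytso and Poor [1], [2] found the extreme values of the MMSE over a Kullback–Leibler (KL) ball around a Gaussian joint distribution; the corresponding minimax problem was also studied by Levy and Nikoukhah [3]. A related classical bound uses the conditional entropy $h(X|Y)$; see [4].

The lower bound of [1] is attained by a Gaussian distribution with a modified covariance matrix, so it can only be improved by using more information. Two kinds are often available. The reference is typically chosen to match the first two moments of the model. In addition, many models are log-concave. This includes every channel $Y=HX+N$ with independent log-concave input and noise, such as the generalized Gaussian example of [1] with shape parameters at least one.

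More formally, let $X\in\mathbb R^K$ and $Y\in\mathbb R^M$, with $K,M\ge1$, have joint distribution $P$, and write
$$
\Xi:=E_P[\operatorname{Cov}(X|Y)],\qquad \operatorname{mmse}_{X|Y}(P):=\operatorname{tr}\Xi .
$$
The reference distribution is
$$
P_0=\mathcal N(\mu_0,\Sigma_0),\qquad \mu_0=\begin{bmatrix}\mu_{X_0}\\ \mu_{Y_0}\end{bmatrix},\qquad \Sigma_0=\begin{bmatrix}A_0&B_0\\B_0^{\mathsf T}&C_0\end{bmatrix}\succ0 .
$$
Let $\mathcal L(P_0)$ be the set of distributions with a log-concave density, mean $\mu_0$ and covariance $\Sigma_0$. The problem considered here is
$$
m_\varepsilon(P_0):=\inf\bigl\{\operatorname{mmse}_{X|Y}(P):\ P\in\mathcal L(P_0),\ D_{\rm KL}(P\Vert P_0)\le\varepsilon\bigr\}. \tag{1}
$$

Existing results leave a wide gap when $M\gg K$. Bobkov and Madiman [5] related the non-Gaussianity of log-concave vectors to the slicing problem; see also [6]. The solution of that problem by Klartag and Lehec [7] gives $D_{\rm KL}(P\Vert P_0)=O(K+M)$ on $\mathcal L(P_0)$, and this order is attained. Combined with [1], it guarantees only a fraction $e^{-O(1+M/K)}$ of the linear MMSE, even for a flat spectrum. For uniform distributions on convex bodies, the Rogers–Shephard inequality [8] guarantees a fraction of order $K/(K+M)^2$. Linear estimators under log-concave noise are also studied in [9], but for a non-Bayesian criterion.

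This paper shows that the correct order of this fraction is $K/(K+M)$, and it identifies the radius at which the bound of [1] ceases to have the right order. One ingredient is the tensor estimate from the recent proof of the logarithmic Brunn–Minkowski conjecture [10], developed further in [11], [12]. That estimate controls a single scalar function. The new step is an auxiliary experiment, with two copies of the input and a random exponential tilt, that extracts a bound on all $K$ coordinates from it.

The results are stated in Section II and proved in Section III. Section IV discusses consequences, Section V gives examples, and Section VI lists open questions. Two lemmas are proved in the appendices.

## II. Main Result

Under every $P\in\mathcal L(P_0)$, the best affine estimator and its error covariance are
$$
f_0(Y)=\mu_{X_0}+B_0C_0^{-1}(Y-\mu_{Y_0}),\qquad \Xi_0=A_0-B_0C_0^{-1}B_0^{\mathsf T}.
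$$
The linear MMSE is therefore $\operatorname{mmse}_{X|Y}(P_0)=\operatorname{tr}\Xi_0$. Let $\xi_{0,1}\ge\dots\ge\xi_{0,K}$ be the eigenvalues of $\Xi_0$. The spectrum is called *flat* if they are all equal. In that case, the lower bound of [1] reads
$$
\frac{\operatorname{mmse}_{X|Y}(P)}{\operatorname{mmse}_{X|Y}(P_0)}\ge\omega_0(\varepsilon/K), \tag{2}
$$
where $\omega_0(t)\in(0,1]$ solves $\omega-\log\omega=1+2t$. In particular, $e^{-1-2t}\le\omega_0(t)\le e^{-2t}$.

The central quantity is the conditional divergence
$$
\Delta(P):=E_{P_Y}\bigl[D_{\rm KL}(P_{X|Y}\Vert P_{0,X|Y})\bigr]=\tfrac12\log\det(2\pi e\,\Xi_0)-h(X|Y). \tag{3}
$$
By the chain rule, $\Delta(P)\le D_{\rm KL}(P\Vert P_0)$. The right-hand side can grow linearly in $M$, but the left-hand side grows only logarithmically.

**Theorem 1.** *There is a universal constant $\kappa$ such that, for all $K$, $M$ and $P_0$,*
$$
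\frac K2\log\Bigl(1+\frac MK\Bigr)\ \le\ \sup_{P\in\mathcal L(P_0)}\Delta(P)\ \le\ \frac K2\log\Bigl(1+\frac MK\Bigr)+\frac K2\log\kappa . \tag{4}
$$

Let $\rho_1\ge\dots\ge\rho_K\ge1$ be the eigenvalues of $\Xi^{-1}\Xi_0$. They are the gains of the optimal estimator over the linear one.

**Theorem 2.** *For all $K$, $M$, $P_0$ and $1\le k\le K$,*
$$
\frac12\Bigl(1+\frac Mk\Bigr)\le\sup_{P\in\mathcal L(P_0)}\rho_k\le\kappa\Bigl(1+\frac Mk\Bigr). \tag{5}
$$
*Moreover, every $P\in\mathcal L(P_0)$ satisfies*
$$
\operatorname{mmse}_{X|Y}(P)\ge\frac1\kappa\sum_{k=1}^K\frac{k}{k+M}\,\xi_{0,k}. \tag{6}
$$

**Theorem 3.** *If $\Xi_0$ has a flat spectrum, then for all $\varepsilon\ge0$,*
$$
\max\Bigl\{e^{-2\varepsilon/K},\frac1\kappa\frac K{K+M}\Bigr\}\le\frac{m_\varepsilon(P_0)}{\operatorname{mmse}_{X|Y}(P_0)}\le4\max\Bigl\{e^{-2\varepsilon/K},\frac K{K+M}\Bigr\}. \tag{7}
$$

No symmetry or independence is assumed. The constant $\kappa$ produced by the proof is large and has not been optimized.

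## III. Proof of the Main Result

Besides Prékopa's theorem that marginals of log-concave functions are log-concave, three known results are used.

* *Brascamp–Lieb inequality* [13]. Under a density $e^{-V}$ with $V$ smooth and $\nabla^2V\succ0$, every smooth $F$ satisfies $\operatorname{Var}F\le E[\nabla F^{\mathsf T}(\nabla^2V)^{-1}\nabla F]$.
* *Reverse Santaló inequality* [14]. There is a universal $c_0>0$ such that $\int e^{-\psi}\int e^{-\psi^*}\ge c_0^K$ for every even convex $\psi$ on $\mathbb R^K$ with $0<\int e^{-\psi}<\infty$. Here $\psi^*$ is the Legendre transform.
* *Slicing theorem* [7], in its functional form. There is a universal $L$ such that every log-concave density on $\mathbb R^K$ with covariance $\Sigma$ is bounded by $L^K(\det\Sigma)^{-1/2}$.

The following two lemmas are proved in the appendices.

**Lemma 1.** *Let $\nu$ be a probability measure on $\mathbb R^M$ with density $e^{-V}$, where $V$ is smooth and $aI\preceq\nabla^2V\preceq bI$ for some $a,b>0$. If $F$ is smooth and $-\nabla^2V\preceq\nabla^2F\preceq\nabla^2V$, then*
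$$
\min_{\ell\ \mathrm{affine}}\int(F-\ell)^2\,d\nu\le M .
$$

**Lemma 2.** *If $(X,Y)$ has a log-concave density $p$, then*
$$
\Omega:=\int\Bigl(\int\sqrt{p(x,y)}\,dx\Bigr)^2dy\le8^Ke^{h(X|Y)}. \tag{8}
$$
*If $p$ is uniform on a convex body of volume one, the projection of the body onto the $y$-coordinates has volume at most $e^{K-h(X|Y)}$.*

Lemma 1 follows from the method of [10], and no novelty is claimed for it. Lemma 2 is a reverse Hölder inequality of a standard type. The use of exponential tilts together with the reverse Santaló inequality goes back to Klartag [15].

### A. Proof of the Upper Bound in Theorem 1

*Step 1: Regularization.* Convolve $p$ with $\mathcal N(0,\delta I)$, multiply by $e^{-\delta\Vert (x,y)\Vert^2/2}$ and normalize. As $\delta\to0$, these densities converge to $p$ almost everywhere, under a common exponentially decaying envelope. The same holds for their $y$-marginals. By dominated convergence, the covariances and the entropies $h(X,Y)$ and $h(Y)$ converge, and hence so does (3), computed with the matching Gaussian.

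It therefore suffices to treat $p=e^{-W}$, where $W$ is smooth, $aI\preceq\nabla^2W\preceq bI$ with $a>0$, and all derivatives of $W$ of order at least two are bounded. The regularized densities have the last property because, up to constants, these derivatives are cumulants of $\delta^{-1}$-strongly log-concave distributions.

*Step 2: An auxiliary experiment.* Define
$$
e^{-\psi(t)}:=\iint\sqrt{p(x+\tfrac t2,y)\,p(x-\tfrac t2,y)}\,dx\,dy,\qquad
\Lambda(\theta):=\log\Bigl(\frac1\Omega\int e^{\theta\cdot t-\psi(t)}dt\Bigr).
$$
The function $\psi$ is even and convex, with $\psi(0)=0$ and $\int e^{-\psi}=\Omega$. By Jensen's inequality, $\Lambda\ge0$. Prékopa's theorem and differentiation under the integral give $\frac a4I\preceq\nabla^2\psi\preceq\frac b4I$. The Cramér–Rao and Brascamp–Lieb inequalities then give $\frac4bI\preceq\nabla^2\Lambda\preceq\frac4aI$.

Let $(\Theta,X_1,X_2,\tilde Y)$ have a density proportional to
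$$
e^{\theta\cdot(x_1-x_2)-2\Lambda(\theta)}\sqrt{p(x_1,y)\,p(x_2,y)}, \tag{9}
$$
and put $S=(X_1+X_2)/2$ and $T=X_1-X_2$. The following properties can be read off from (9).

(i) $\Theta$ has a density proportional to $e^{-\Lambda}$.

(ii) Given $\Theta=\theta$, the density of $T$ is $e^{\theta\cdot t-\psi(t)-\Lambda(\theta)}/\Omega$. Its mean is $\nabla\Lambda(\theta)$ and its covariance is $\nabla^2\Lambda(\theta)$.

(iii) Given $(\Theta,\tilde Y)$, the vectors $X_1$ and $X_2$ are independent.

(iv) Given $(S,T,\tilde Y)$, the density of $\Theta$ is proportional to $e^{\theta\cdot T-2\Lambda(\theta)}$. It depends only on $T$.

(v) Given $T=t$, the density of $(S,\tilde Y)$ is $e^{\psi(t)}\sqrt{p(s+\frac t2,y)p(s-\frac t2,y)}$. By log-concavity, this is at most $e^{\psi(t)}p(s,y)$.

The vector $\Theta$ has sub-Gaussian tails. Given $\Theta$, the remaining variables are uniformly strongly log-concave, with a mean that grows at most linearly in $\Theta$. Hence all moments are finite. Integration by parts in (i) and (ii), together with $\psi(t)\le t\cdot\nabla\psi(t)$, gives
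$$
E[\Theta\cdot T]=E[\Theta\cdot\nabla\Lambda(\Theta)]=K,\qquad E[\psi(T)]\le E[T\cdot\nabla\psi(T)]=K+E[\Theta\cdot T]=2K. \tag{10}
$$

*Step 3: A function that is almost affine in each argument.* Let
$$
\varphi(\theta,y):=-\log\int e^{\theta\cdot x}\sqrt{p(x,y)}\,dx,\qquad F(\theta,y):=\varphi(-\theta,y)-\varphi(\theta,y).
$$
The argument used for $\psi$ shows that $\frac a2I\preceq\nabla_y^2\varphi\preceq\frac b2I$. Given $\Theta=\theta$, the density of $\tilde Y$ is proportional to $e^{-\varphi(\theta,y)-\varphi(-\theta,y)}$. Lemma 1 therefore applies to $F(\theta,\cdot)$ and yields
$$
E\Bigl[\bigl(F(\Theta,\tilde Y)-\alpha(\Theta)-\beta(\Theta)\cdot\tilde Y\bigr)^2\Bigr]\le M, \tag{11}
$$
where $\alpha(\theta)$ and $\beta(\theta)$ are the least-squares coefficients. They are continuous and grow at most polynomially, since $\operatorname{Cov}(\tilde Y|\Theta)\succeq b^{-1}I$.

For the other argument, differentiation gives
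$$
\nabla_\theta F(\theta,y)=E[X_1+X_2\mid\Theta=\theta,\tilde Y=y].
$$
Apply the Brascamp–Lieb inequality to $\theta\mapsto F(\theta,\tilde Y)-2\theta\cdot S$ under the conditional density (iv), and take expectations. This gives
$$
\begin{aligned}
E\operatorname{Var}\bigl(F(\Theta,\tilde Y)-2\Theta\cdot S\mid S,T,\tilde Y\bigr)
&\le\tfrac12E\operatorname{tr}\bigl(\nabla^2\Lambda(\Theta)^{-1}\operatorname{Cov}(X_1+X_2\mid\Theta,\tilde Y)\bigr)\\
&=\tfrac12E\operatorname{tr}\bigl(\nabla^2\Lambda(\Theta)^{-1}\operatorname{Cov}(T\mid\Theta,\tilde Y)\bigr)\le\frac K2 .
\end{aligned} \tag{12}
$$
The equality follows from (iii), because the sum and the difference of independent vectors have the same covariance. The last inequality follows from (ii) and the law of total covariance.

*Step 4: An affine estimator.* Put $Q:=2\Theta\cdot S-\alpha(\Theta)-\beta(\Theta)\cdot\tilde Y$. By (11), (12) and the triangle inequality,
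$$
E\operatorname{Var}(Q\mid S,T,\tilde Y)\le\bigl(\sqrt M+\sqrt{K/2}\bigr)^2\le2(K+M).
$$
Let $G(T):=\operatorname{Cov}(\Theta|T)\succ0$. By (iv),
$$
\operatorname{Cov}(\Theta,Q\mid S,T,\tilde Y)=2G(T)S-\operatorname{Cov}(\Theta,\alpha(\Theta)\mid T)-\operatorname{Cov}(\Theta,\beta(\Theta)\mid T)\,\tilde Y=:2G(T)R .
$$
Thus $R=S-\ell_T(\tilde Y)$, where each $\ell_t:\mathbb R^M\to\mathbb R^K$ is affine. The conditional variance of $Q$ is at least that of its linear regression on $\Theta$, which is $4R^{\mathsf T}G(T)R$. Consequently,
$$
E[R^{\mathsf T}G(T)R]\le\frac{K+M}2 . \tag{13}
$$
The arithmetic-geometric mean inequality and the Gaussian maximum entropy property give
$$
\begin{aligned}
E[R^{\mathsf T}G(T)R\mid T=t]&\ge K\bigl(\det G(t)\,\det\operatorname{Cov}(R|T=t)\bigr)^{1/K}\\
&\ge\frac K{(2\pi e)^2}\exp\Bigl(\tfrac2K\bigl[h(\Theta|T=t)+h(R|T=t)\bigr]\Bigr).
\end{aligned}
$$
By (13) and Jensen's inequality,
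$$
h(\Theta|T)+h(R|T)\le K\log(2\pi e)+\frac K2\log\frac{K+M}{2K}. \tag{14}
$$

*Step 5: Lower bounds on the two entropies.* Under $P$, the vector $X-\ell_t(Y)$ is log-concave and its covariance dominates $\Xi_0$. By (v) and the slicing theorem, the density of $R$ given $T=t$ is at most $e^{\psi(t)}L^K(\det\Xi_0)^{-1/2}$. With (10), this yields
$$
h(R|T)\ge\tfrac12\log\det\Xi_0-K\log(e^2L). \tag{15}
$$

Next, $h(\Theta)\ge\log\int e^{-\Lambda}$, since $\Lambda\ge0$. Comparing (ii) with the fixed density $e^{-\psi}/\Omega$ gives
$$
I(\Theta;T)\le E[\Theta\cdot T-\Lambda(\Theta)]\le K .
$$
Since $\psi^*\ge0$ and $\psi(t/2)\le\psi(t)/2$,
$$
\theta\cdot t-\psi(t)\le\tfrac12\psi^*(2\theta)-\tfrac12\psi(t)\le\psi^*(2\theta)-\psi(t/2).
$$
Integration over $t$ shows that $e^{\Lambda(\theta)}\le2^Ke^{\psi^*(2\theta)}$. The reverse Santaló inequality then gives $\int e^{-\Lambda}\ge(c_0/4)^K/\Omega$. Together with Lemma 2,
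$$
h(\Theta|T)=h(\Theta)-I(\Theta;T)\ge K\log\frac{c_0}{32e}-h(X|Y). \tag{16}
$$

Inserting (15) and (16) into (14) gives
$$
\tfrac12\log\det\Xi_0-h(X|Y)\le K\log\frac{64\pi e^4L}{c_0}+\frac K2\log\frac{K+M}{2K}.
$$
This is the upper bound in (4), with $\kappa=\pi e\,(64\pi e^4L/c_0)^2$. ∎

### B. Proof of the MMSE Lower Bounds

An invertible linear transformation of $X$ turns $\Xi_0$ into $I$ and $\Xi$ into $\operatorname{diag}(1/\rho_1,\dots,1/\rho_K)$. Let $X'$ consist of the first $k$ transformed coordinates. The pair $(X',Y)$ is log-concave, and $h(X'|Y)\le\frac12\sum_{j\le k}\log(2\pi e/\rho_j)$. Applying Section III-A to this pair gives
$$
\frac12\sum_{j=1}^k\log\rho_j\le\Delta(P_{X'Y})\le\frac k2\log\Bigl(\kappa\Bigl(1+\frac Mk\Bigr)\Bigr). \tag{17}
$$
The upper bound in (5) follows because $\rho_k$ is the smallest of $\rho_1,\dots,\rho_k$.

The trace of a product of two positive definite matrices is at least the sum of the products of their oppositely ordered eigenvalues. In the original coordinates, this gives
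$$
\operatorname{tr}\Xi=\operatorname{tr}\bigl(\Xi_0\cdot\Xi_0^{-1/2}\Xi\,\Xi_0^{-1/2}\bigr)\ge\sum_k\frac{\xi_{0,k}}{\rho_k},
$$
which proves (6).

For a flat spectrum, the first inequality in (17) with $k=K$ shows that
$$
\frac{\operatorname{tr}\Xi}{\operatorname{tr}\Xi_0}=\frac1K\sum_k\frac1{\rho_k}\ge\prod_k\rho_k^{-1/K}\ge e^{-2\Delta(P)/K}.
$$
Bounding $\Delta(P)$ by $\varepsilon$ and by (4) gives the lower bound in (7). ∎

### C. Proof of Tightness

Choose integers $d_k\ge0$ with $\sum_kd_k\le M$, and put $v_k=1+d_k/2$. Let $Y'\sim\mathcal N(0,I_M)$, and let $Y'_{(1)},\dots,Y'_{(K)}$ be disjoint blocks of its coordinates, of sizes $d_1,\dots,d_K$. Define
$$
X'_k=\tfrac12\Vert Y'_{(k)}\Vert^2+N_k,
$$
where the $N_k$ are standard exponential variables, independent of each other and of $Y'$. The quadratic terms of the blocks cancel in the joint density, which is proportional to
$$
\exp\Bigl(-\sum_kx_k-\tfrac12\Vert y_{\rm rest}\Vert^2\Bigr)\prod_k\mathbf 1\bigl\{x_k\ge\tfrac12\Vert y_{(k)}\Vert^2\bigr\}.
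$$
Here $y_{\rm rest}$ collects the unused coordinates. This density is log-concave. The $X'_k$ are independent, have mean and variance $v_k$, and are uncorrelated with $Y'$. Given $Y'$, each has variance one and entropy one.

Let $e_k$ be orthonormal eigenvectors of $\Xi_0$ belonging to $\xi_{0,k}$, and set
$$
Y=\mu_{Y_0}+C_0^{1/2}Y',\qquad X=f_0(Y)+\sum_k\sqrt{\xi_{0,k}/v_k}\,(X'_k-v_k)\,e_k .
$$
The resulting $P$ lies in $\mathcal L(P_0)$, and its gains are the numbers $v_k$. Since $Y$ is Gaussian,
$$
D_{\rm KL}(P\Vert P_0)=\Delta(P)=\frac12\sum_k\log\frac{2\pi v_k}e,\qquad \operatorname{mmse}_{X|Y}(P)=\sum_k\frac{\xi_{0,k}}{v_k}. \tag{18}
$$

Taking $d_1=\dots=d_k=\lfloor M/k\rfloor$ and all other $d_j=0$ gives $\rho_k\ge\frac12(1+M/k)$, the lower bound in (5). For $k=K$, the same choice gives the lower bound in (4), because $\pi>e$.

It remains to prove the upper bound in (7). If $e^{2\varepsilon/K}<2\pi/e$, then $P=P_0$ suffices. Otherwise, let $d$ be the largest integer in $[0,M/K]$ with $\frac{2\pi}e(1+\frac d2)\le e^{2\varepsilon/K}$, and take all $d_k=d$. By (18), $P$ is feasible in (1), and its MMSE ratio is $1/(1+d/2)$.

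If $d=\lfloor M/K\rfloor$, this ratio is at most $2K/(K+M)$. If not, the maximality of $d$ gives $e^{2\varepsilon/K}<\frac{3\pi}e(1+\frac d2)$, so the ratio is less than $4e^{-2\varepsilon/K}$. This completes the proofs of Theorems 1–3. ∎

## IV. Discussion

### A. The Critical Radius

For a flat spectrum, Theorem 3 has two regimes, separated by
$$
\varepsilon^*=\frac K2\log\Bigl(1+\frac MK\Bigr).
$$
For $\varepsilon\le\varepsilon^*$, log-concavity and exact knowledge of the first two moments improve (2) by a factor of at most $4e$. For $\varepsilon>\varepsilon^*$, the value of (1) no longer depends on $\varepsilon$, up to universal constants. The improvement over (2) is then of order $e^{2(\varepsilon-\varepsilon^*)/K}$.

### B. General Spectra

For an arbitrary spectrum, (6) is optimal up to a logarithmic factor. Let $J=\min\{K,M\}$ and $H_J=\sum_{k\le J}1/k$. In Section III-C, take $d_k=\lfloor M/(kH_J)\rfloor$ for $k\le J$ and $d_k=0$ otherwise. Then $v_k\ge(1+M/k)/(2H_J)$ for all $k$, and (18) gives
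$$
\operatorname{mmse}_{X|Y}(P)\le2H_J\sum_k\frac k{k+M}\,\xi_{0,k}.
$$

### C. Mutual Information of Uncorrelated Vectors

Uncorrelated jointly Gaussian vectors are independent. Theorem 1 quantifies how much of this property survives under log-concavity.

**Corollary 1.** *If $(X,Y)$ has a log-concave density and $\operatorname{Cov}(X,Y)=0$, then*
$$
I(X;Y)\le\frac K2\log\Bigl(\kappa\Bigl(1+\frac MK\Bigr)\Bigr).
$$

Indeed, $\Xi_0=\operatorname{Cov}(X)$ in this case, so $h(X)-h(X|Y)\le\Delta(P)$. The pair $(X',Y')$ of Section III-C with $d_k=\lfloor M/K\rfloor$ attains the bound up to $O(K)$, since $h(X'_k)\ge\frac12\log v_k-\log L$.

### D. Connection to Projections of Convex Bodies

**Corollary 2.** *Let $\mathcal C\subset\mathbb R^n$ be a convex body of volume one whose covariance matrix is a multiple of the identity, and let $1\le K<n$. Every orthogonal projection of $\mathcal C$ onto a subspace of codimension $K$ has volume at most $(e^2\kappa\,n/K)^{K/2}$.*

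To see this, let $(X,Y)$ be uniform on $\mathcal C$, with $Y$ the component in the given subspace. The joint entropy is zero, so the common variance is at least $1/(2\pi e)$. Hence $-h(X|Y)\le\Delta(P)$, and the claim follows from Lemma 2 and Theorem 1.

For comparison, the Rogers–Shephard inequality [8], applied with the ball of constant radius contained in $\mathcal C$ [16], gives $(Cn/\sqrt K)^K$. For hyperplanes, Corollary 2 replaces $O(n)$ by $O(\sqrt n)$. The question of whether this is possible is, to the author's recollection, due to S. Vempala.

The order in Corollary 2 cannot be improved. The projection of the unit cube in $\mathbb R^d$ along its main diagonal has volume $\sqrt d$. Taking $K$ copies gives a projection of volume $(n/K)^{K/2}$ in dimension $n=Kd$.

## V. Examples

Two classical location models show that the extreme order also occurs with independent, identically distributed noise.

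### A. Uniform Signal in Uniform Noise

Let $X,N_1,\dots,N_M$ be independent and uniform on $[-1,1]$, and let $Y_i=X+N_i$. This is a limiting case of the generalized Gaussian model in [1], with repeated observations. The conditional mean is the midrange of $0,Y_1,\dots,Y_M$. Its error is the midrange of the $M+1$ uniform variables $-X,N_1,\dots,N_M$. Hence
$$
\operatorname{mmse}_{X|Y}(P)=\frac2{(M+2)(M+3)},\qquad \operatorname{mmse}_{X|Y}(P_0)=\frac1{3(M+1)}.
$$
The ratio is asymptotic to $6/M$, which is the order given by (6). In contrast, $D_{\rm KL}(P\Vert P_0)=\frac{M+1}2\log\frac{\pi e}6$, so the right-hand side of (2) is at most $(6/(\pi e))^{M+1}$.

### B. Exponential Noise

Let $N_0,\dots,N_M$ be independent standard exponential variables. Put $X=\sum_iN_i$ and $Y_i=N_i-N_0$ for $1\le i\le M$. Then $X$ is uncorrelated with $Y$, and the linear MMSE is $M+1$.

On the other hand, $X$ is the sum of a function of $Y$ and the variable $(M+1)\min_iN_i$. The latter is standard exponential and independent of $Y$. Thus the MMSE is one, and $\rho_1=M+1$. Combining $K$ independent models of this kind, with $M$ observations in total, gives $\sum_k\rho_k=K+M$.

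## VI. Conclusions and Outlook

For a log-concave joint distribution and its moment-matched Gaussian, at most $\frac K2\log(1+M/K)+O(K)$ of the KL divergence can come from the conditional distribution of the input. This determines the largest order of each gain $\rho_k$. For flat spectra, it also solves (1) up to universal constants at every radius. Two questions are left open.

* Does $\sum_k\rho_k=O(K+M)$ hold? Theorem 2 gives this only up to a logarithmic factor, which is the source of the gap in Section IV-B.
* What are the best constants? Section V-B suggests $\sum_k\rho_k\le K+M$. For $K=1$, this would say that the linear MMSE is at most $M+1$ times the MMSE.

## Appendix A: Proof of Lemma 1

The argument follows the moment-coordinate method of [10]. Inequality (20) is a form of the tensor estimate of [10, Lemma 6.1]; see [11] for its use without symmetry and [12] for another derivation. A full proof is given in the setting needed here.

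Notation is local to this appendix. Repeated indices are summed, $u_i=\partial_iu$ for scalar functions $u$, and integrals and norms refer to $\nu$ unless indicated otherwise. After a translation, $\nu$ is centered.

*1) Moment coordinates.* There is a smooth $\Phi$ with $b^{-1}I\preceq\nabla^2\Phi\preceq a^{-1}I$ such that $\nabla\Phi$ pushes $e^{-\Phi(z)}dz$ forward to $\nu$. For existence and the upper bound, see [17] and [18, Cor. 2.4]. Both bounds can be obtained as follows.

The functions $\Psi$ that obey these Hessian bounds weakly and have $\Psi(0)=\min\Psi=0$ form a convex set, compact under locally uniform convergence. Let $\Phi_\Psi$ be the Brenier potential from the normalized measure $e^{-\Psi}dz$ to $\nu$, and let $z_\Psi$ be its minimizer. Caffarelli's contraction theorem [19] states that a Brenier map is $\sqrt{\beta/\alpha}$-Lipschitz if the source potential has Hessian at most $\beta I$ and the target potential has Hessian at least $\alpha I$. Applied to $\nabla\Phi_\Psi$ and its inverse, it shows that
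$$
\Psi\mapsto\Phi_\Psi(\cdot+z_\Psi)-\min\Phi_\Psi
$$
maps the set into itself. This map is continuous, by compactness and uniqueness of Brenier maps, so it has a fixed point by the Schauder–Tychonoff theorem.

At the fixed point, centering gives $\int(\nabla\Psi(z-z_\Psi)-\nabla\Psi(z))e^{-\Psi(z)}dz=0$. Strict convexity forces $z_\Psi=0$, and $\Phi$ is $\Psi$ plus a constant. It is smooth by interior regularity [20] for
$$
\log\det\nabla^2\Phi=V(\nabla\Phi)-\Phi . \tag{19}
$$

Write $y=\nabla\Phi(z)$ and $\tau(y)=\nabla^2\Phi(z)$, and let $\tau^{ij}$ denote the entries of $\tau^{-1}$. Put $\partial_i=\partial/\partial y_i$ and $D_i=\partial/\partial z_i=\tau_{ij}\partial_j$. The $D_i$ commute, and $C_{ijk}:=D_k\tau_{ij}$ is fully symmetric. The formal adjoints in $L^2(\nu)$ are $\partial_i^*=V_i-\partial_i$ and $D_i^*=y_i-D_i$. Define
$$
\mathcal A:=D_i^*\partial_i=\partial_i^*D_i=y_i\partial_i-\tau_{ij}\partial_i\partial_j .
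$$
Then $\int v\,\mathcal Au=\int\tau_{ij}u_iv_j$ if $u$ or $v$ has compact support.

*2) The tensor estimate.* For $u\in C_c^\infty$, put $H=\nabla^2u$, $B=\tau H\tau$, $v=(\mathcal A-1)u$ and $f=\mathcal Av$. The claim is
$$
\int\operatorname{tr}\bigl(B\tau^{-1}B\,\nabla^2V\bigr)\le\int f^2 . \tag{20}
$$

Let $w_i:=D_iv$. Since $D_iy_k=\tau_{ik}$,
$$
\partial_j^*B_{ij}=D_k^*D_iu_k=D_iD_k^*u_k-\tau_{ik}u_k=w_i .
$$
Also $f=\partial_i^*w_i$. Hence every smooth $g$ satisfies
$$
\int gf=\int\operatorname{tr}(B\,\nabla^2g). \tag{21}
$$

Let $J_{ij}=\partial_jw_i$. The relation $\partial_j\partial_i^*=\partial_i^*\partial_j+V_{ij}$ gives
$$
\int f^2=\int\bigl[\operatorname{tr}(J^2)+V_{ij}w_iw_j\bigr]\ge\int\operatorname{tr}(J^2).
$$
The matrix $J-\tau H=(D^2v-B)\tau^{-1}$ is the product of a symmetric and a positive definite matrix, so its square has nonnegative trace. Therefore $\operatorname{tr}(J^2)\ge2(D_jw_i)H_{ij}-\operatorname{tr}(BH)$. Furthermore,
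$$
\int(D_jw_i)H_{ij}=\int w_i\,\mathcal Au_i=\int B_{ij}\,\partial_j\mathcal Au_i=\int B_{ij}\bigl(H_{ij}+\mathcal AH_{ij}-(\partial_j\tau_{kl})u_{ikl}\bigr).
$$
Integrating the middle term by parts gives
$$
\int f^2\ge\int\bigl[\operatorname{tr}(BH)+2I_1\bigr],\qquad I_1:=(D_kB_{ij})u_{ijk}-B_{ij}(\partial_j\tau_{kl})u_{ikl}. \tag{22}
$$

Next, differentiate (19) twice in $z$ and use $\mathcal A=V_kD_k-\tau^{kl}D_kD_l$. The result is
$$
\tau\,\nabla^2V\,\tau=\tau-\mathcal A\tau-G,\qquad G_{ij}:=\tau^{km}\tau^{ln}C_{ikl}C_{jmn}.
$$
Multiplying by $H\tau H$, taking the trace and integrating by parts gives
$$
\int\operatorname{tr}(B\tau^{-1}B\nabla^2V)=\int\bigl[\operatorname{tr}(BH)-I_2\bigr],\qquad I_2:=C_{ijk}\,\partial_k(H\tau H)_{ij}+\operatorname{tr}(H\tau HG). \tag{23}
$$

By (22) and (23), it suffices to show that $2I_1+I_2\ge0$ pointwise. Both scalars are invariant under dual linear changes of $y$ and $z$, so one may assume $\tau=I$ at the point in question. Put $U_{ijk}=u_{ijk}$, $Z_{ijk}=C_{ijm}H_{mk}$ and $Z'_{ijk}=Z_{kji}$. The product rule and the symmetry of $U$ give
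$$
I_1=|U|^2+\langle U,Z\rangle,\qquad I_2=2\langle U,Z\rangle+\langle Z,Z'\rangle+|Z|^2 .
$$
Thus $2I_1+I_2=\frac12|2U+Z+Z'|^2\ge0$, which proves (20).

*3) Only affine functions are orthogonal to all such $f$.* Let $\zeta\in L^2(\nu)$, with $\Vert\zeta\Vert=1$, be orthogonal to $\mathcal A(\mathcal A-1)C_c^\infty$. By elliptic regularity, $\zeta$ is smooth, and $\eta:=(\mathcal A-1)\zeta$ satisfies $\mathcal A\eta=0$.

In this step, gradients are measured with the quadratic form $\tau$. For smooth $g$ and $\chi\in C_c^\infty$,
$$
\Vert\nabla(\chi g)\Vert^2=\int\chi^2g\,\mathcal Ag+\int g^2|\nabla\chi|^2 . \tag{24}
$$
Since $\tau$ is bounded, there are cutoffs $0\le\chi\le1$ that equal one on arbitrarily large balls and have arbitrarily small $\sup|\nabla\chi|\le1$. Put $s=\Vert\chi^2\eta\Vert$. By (24), $\Vert\nabla(\chi^3\eta)\Vert\le3s$ and $\Vert\nabla(\chi\zeta)\Vert^2\le s+2$. Moreover,
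$$
\begin{aligned}
s^2+\int\chi^4\eta\zeta&=\int\chi^4(\eta\,\mathcal A\zeta-\zeta\,\mathcal A\eta)\\
&=4\int\bigl\langle\nabla\chi,\ \chi^2\eta\nabla(\chi\zeta)-\zeta\nabla(\chi^3\eta)+2\chi^2\eta\zeta\nabla\chi\bigr\rangle .
\end{aligned}
$$
Hence $s^2\le4s\sqrt{s+2}+21s$. So $s$ is bounded independently of $\chi$, and $\eta\in L^2(\nu)$. Letting $\chi\to1$ in (24) shows that $\eta$ is constant. Consequently, $\tilde\zeta=\zeta+\eta$ satisfies $\mathcal A\tilde\zeta=\tilde\zeta$.

Identity (24) also shows that $\mathcal Ag=-g$ has no nonzero solution in $L^2(\nu)$. The nonnegative operator $\mathcal A$ is therefore essentially self-adjoint on $C_c^\infty$. It follows that there are $u^{(n)}\in C_c^\infty$ with $u^{(n)}\to\tilde\zeta$ and $\mathcal Au^{(n)}\to\tilde\zeta$. By (21),
$$
\int\operatorname{tr}\bigl((\tau\nabla^2u^{(n)})^2\bigr)=\Vert\mathcal Au^{(n)}\Vert^2-\int u^{(n)}\mathcal Au^{(n)}\to0 .
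$$
Since $\tau\succeq b^{-1}I$, this gives $\nabla^2\tilde\zeta=0$. Hence $\zeta$ is affine.

*4) Conclusion.* Write $\nabla^2F=(\nabla^2V)^{1/2}O\,(\nabla^2V)^{1/2}$ with $\Vert O\Vert_{\rm op}\le1$. Integration by parts gives
$$
\int\operatorname{tr}(\tau\nabla^2V)=\int D_iV_i=\int y_iV_i=M .
$$
By (21), the Cauchy–Schwarz inequality and (20),
$$
\Bigl|\int Ff\Bigr|\le\int\bigl\Vert(\nabla^2V)^{1/2}B\tau^{-1/2}\bigr\Vert_{\rm HS}\,\bigl\Vert\tau^{1/2}(\nabla^2V)^{1/2}\bigr\Vert_{\rm HS}\le\sqrt M\,\Vert f\Vert .
$$
The function $F$ grows at most quadratically, so it lies in $L^2(\nu)$. Its projection onto the closure of $\mathcal A(\mathcal A-1)C_c^\infty$ has norm at most $\sqrt M$, and the remainder is affine by part 3. ∎

## Appendix B: Proof of Lemma 2

Write $p=e^{-W}$ with $W$ convex and lower semicontinuous. Let $(X,Y,U)$ have density $e^{-u}\mathbf 1\{W(x,y)\le u\}$, so that $(X,Y)\sim p$. Define
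$$
r(y,u):=\operatorname{vol}\{x:W(x,y)\le u\}^{1/K},\qquad N(q):=\iint r(y,u)^qe^{-u}\,dy\,du,\quad q>0 .
$$
Given $(Y,U)$, the vector $X$ is uniform on a set of volume $r^K$. Hence $N(K)=1$ and $KN'(K)=h(X|Y,U)\le h(X|Y)$.

By the Brunn–Minkowski inequality, $r$ is concave on its support. Prékopa's theorem shows that $m(s)=\iint\mathbf 1\{r>s\}e^{-u}dy\,du$ is log-concave on $(0,\infty)$. It is also integrable, since it is nonincreasing and $m(s)\le s^{-K}$. For every such function, Borell's theorem [21] states that
$$
q\mapsto\frac1{\Gamma(q)}\int_0^\infty s^{q-1}m(s)\,ds=\frac{N(q)}{\Gamma(q+1)}
$$
is log-concave on $(0,\infty)$. The tangent at $q=K$ gives
$$
\log N(q)\le\log\frac{\Gamma(q+1)}{K!}+(q-K)\Bigl(\frac{h(X|Y,U)}K-\frac{\Gamma'(K+1)}{\Gamma(K+1)}\Bigr), \tag{25}
$$
where $\log K\le\Gamma'(K+1)/\Gamma(K+1)\le\log(K+1)$.

Taking $q=2K$ and using $(2K)!/K!\le(2K)^K$ yields
$$
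\iiint\min\{p(x,y),p(x',y)\}\,dx\,dx'\,dy=N(2K)\le2^Ke^{h(X|Y)} .
$$
Fix $y$ with $p_Y(y)>0$, and let $p(\cdot,y)$ attain its maximum $\bar p$ at $\bar x$. Log-concavity gives $\sqrt{\bar p\,p(x,y)}\le p(\frac{x+\bar x}2,y)$. Also, $\min\{p(x,y),p(x',y)\}\ge p(x,y)p(x',y)/\bar p$. Therefore
$$
\Bigl(\int\sqrt{p(x,y)}\,dx\Bigr)^2\le\frac{4^Kp_Y(y)^2}{\bar p}\le4^K\iint\min\{p(x,y),p(x',y)\}\,dx\,dx' .
$$
Integration over $y$ proves (8).

If $p$ is uniform on a convex body of volume one, then $U$ is independent of $(X,Y)$, and $N(0+)$ is the volume of the projection. Letting $q\to0$ in (25) and using $(K+1)^K/K!\le e^K$ proves the second claim. ∎

## References

[1] M. Fauß, A. Dytso, and H. V. Poor, "MMSE bounds under Kullback–Leibler divergence constraints on the joint input-output distribution," arXiv:2006.03722, 2020.

[2] M. Fauß, A. Dytso, and H. V. Poor, "A Kullback–Leibler divergence variant of the Bayesian Cramér–Rao bound," *Signal Processing*, vol. 207, 108933, 2023.

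[3] B. C. Levy and R. Nikoukhah, "Robust least-squares estimation with a relative entropy constraint," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822, 2024.

[5] S. Bobkov and M. Madiman, "The entropy per coordinate of a random vector is highly constrained under convexity conditions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] A. Marsiglietti and V. Kostina, "A lower bound on the differential entropy of log-concave random vectors with applications," arXiv:1704.07766, 2017.

[7] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.*, vol. 35, 2025.

[8] C. A. Rogers and G. C. Shephard, "Convex bodies associated with a given convex body," *J. London Math. Soc.*, vol. 33, 1958.

[9] S. Foucart and G. Paouris, "Near-optimal estimation of linear functionals with log-concave observation errors," arXiv:2301.07228, 2023.

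[10] OpenAI, "The logarithmic Brunn–Minkowski conjecture," preprint, github.com/openai/math, 2026.

[11] Y. Liu, Q. Sun, and G. Xiong, "The centered logarithmic Brunn–Minkowski inequality," arXiv:2610.10152, 2026.

[12] B.-X. Han and Z.-N. Zhu, "The coupled Bochner method in optimal transport," arXiv:2611.40681, 2026.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[14] B. Klartag and V. D. Milman, "Geometry of log-concave functions and measures," *Geom. Dedicata*, vol. 112, 2005.

[15] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.*, vol. 16, 2006.

[16] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, vol. 13, 1995.

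[17] D. Cordero-Erausquin and B. Klartag, "Moment measures," *J. Funct. Anal.*, vol. 268, 2015.

[18] M. Fathi, "Stein kernels and moment maps," arXiv:1804.04699, 2018.

[19] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[20] A. Figalli, *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

[21] C. Borell, "Complements of Lyapunov's inequality," *Math. Ann.*, vol. 205, 1973.
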